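# Online Generalized Eigenvectors from Adversarial Streams: Minimax Regret and Inverse-Free Primal Dual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the leading generalized eigenvector problem when an adversary chooses $T$ matrix pairs subject to $-B^{(k)}\preceq A^{(k)}\preceq B^{(k)}\preceq I_d$ and $\frac1T\sum_kB^{(k)}\succeq\kappa^{-1}I_d$. The learner commits to each iterate before seeing the next pair. Its regret is the amount by which the ratio of its two cumulative quadratic forms falls short of the top generalized eigenvalue in hindsight. With normalized iterates, the worst-case regret does not vanish. We show that freedom of scale removes this obstruction, and we determine how much freedom is needed. If the squared norms may range over $[1,W]$, the minimax regret has order
$$\min\Big\{\frac1{\log W},\ \frac{\kappa}{\log^2W}\Big\}+\sqrt{\frac{\kappa\log d}{T}},$$
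capped at one, whenever $\kappa\ge2$, $W\ge\kappa^2$ and $d\ge\sqrt{T/\kappa}$. A deterministic primal dual algorithm with matrix iterates attains this rate without matrix inversion, commutativity or an eigengap. A randomized version plays one vector per round and loses at most a factor $O(\log\log W)$ in the term $\kappa/\log^2W$.

## 1 Introduction

We consider the leading case of the generalized eigenvalue decomposition (GEV),
$$\lambda^*=\max_{x\ne0}\frac{x^\top Ax}{x^\top Bx},\qquad A=\frac1T\sum_{k=1}^TA^{(k)},\quad B=\frac1T\sum_{k=1}^TB^{(k)},\tag{1}$$
where the symmetric $d\times d$ pairs $(A^{(k)},B^{(k)})$ arrive one at a time. A learner chooses $X^{(k)}$ before the $k$-th pair is revealed. We compare $\lambda^*$ with the quotient that the learner realizes,
$$Q_T=\frac{\sum_{k\le T}\operatorname{tr}(X^{(k)\top}A^{(k)}X^{(k)})}{\sum_{k\le T}\operatorname{tr}(X^{(k)\top}B^{(k)}X^{(k)})}.\tag{2}$$
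In canonical correlation analysis (CCA), for example, a positive $Q_T$ is a lower bound on the uncentered correlation of the two feature streams that the learner outputs.

Li, Chen, Yang, Haupt and Zhao [15] proposed an inverse-free primal dual method for online GEV. Their analysis, expanded in [4], treats the leading eigenvector for i.i.d. samples whose means commute. Other streaming methods allow noncommuting means, but still sample from a fixed distribution [2, 3, 9, 14].

No distribution is needed when $B^{(k)}=I_d$. Matrix multiplicative weights then has regret $O(\sqrt{\log d/T})$ on every bounded sequence [19, 21], and later work has reduced its time and memory [1, 10, 23]. We know of no such guarantee for GEV.

There is a reason for this gap. Mannor and Shimkin [16] showed that vanishing regret is in general impossible for a ratio of cumulative payoffs. Related impossibility results concern the Sharpe ratio [8] and long-run constraints [17]. The obstruction already appears for $d=2$. Take $T/2$ pairs $(0,\operatorname{diag}(1,0))$ followed by $T/2$ pairs $(\sigma I_2,I_2)$, where $\sigma=\pm1$. Unit-norm iterates give $Q_T=\sigma/(1+q)$, where $q\in[0,1]$ is fixed before $\sigma$ is seen. Since $\lambda^*$ is $1$ or $-1/2$ respectively, the two possible regrets sum to $1/2$.

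The example depends on the normalization, which problem (1) does not require. Our first goal is to find what becomes possible when the learner also chooses the scale of its iterates. We determine the minimax regret in high dimensions as a function of the permitted range of scales. Our second goal is an algorithm that attains it without inversion. With enough range, the $T^{-1/2}$ rate of the ordinary eigenvector problem is recovered, up to a logarithmic factor, for arbitrary noncommuting streams that satisfy Assumption 1 below.

## 2 Characterization of the Minimax Regret

Throughout, $d\ge2$ and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Assumption 1.** *(a) $-B^{(k)}\preceq A^{(k)}\preceq B^{(k)}\preceq I_d$ for all $k$; (b) $\sum_{k\le T}B^{(k)}\succeq nI_d$ for an integer $1\le n\le T$. We write $\kappa=T/n$.*

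Part (a) holds for CCA with samples $u,v$ of norm at most one, where $A^{(k)}=\begin{bmatrix}0&uv^\top\\ vu^\top&0\end{bmatrix}$ and $B^{(k)}=\operatorname{diag}(uu^\top,vv^\top)$. It also covers all positive semidefinite pairs with $A'+B'\preceq I_d$. For these we pass to $(A'-B',A'+B')$, which maps each quotient $\lambda$ to $(\lambda-1)/(\lambda+1)$. Individual matrices $B^{(k)}$ may be singular.

**Definition 1.** *Fix $d,T,n$, all known to the learner.* **(1)** *A **learner with range** $W\in[1,\infty]$ chooses $X^{(k)}\in\mathbb R^{d\times r}$ with $1\le\|X^{(k)}\|_{\rm F}^2\le W$, using the earlier pairs and its own randomness.* **(2)** *An **adversary** chooses the $k$-th pair using the earlier iterates and its own randomness, and always satisfies Assumption 1.* **(3)** *The **regret** is $(\lambda^*-Q_T)_+$, where $Q_T=-1$ if the denominator in (2) vanishes. The **minimax regret** $\mathcal R_r$ is the infimum over learners of the supremum over adversaries of the expected regret.*

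The case $r=d$ corresponds to the density matrices of online PCA, and $r=1$ to single vectors. Clearly $\mathcal R_d\le\mathcal R_r\le\mathcal R_1$. We set $L=\log(eW)$.

**Theorem 2 (Minimax Regret).** *Suppose $\kappa\ge2$, $W\ge\kappa^2$ and $d\ge\sqrt n$. Then*
$$\mathcal R_d\asymp\min\left\{1,\ \min\Big\{\frac1L,\frac\kappa{L^2}\Big\}+\sqrt{\frac{\log d}{n}}\right\}.$$
*The same lower bound holds for $\mathcal R_1$. So does the upper bound, with $\kappa/L^2$ replaced by $\kappa\log(eL)/L^2$.*

To read Theorem 2, fix $\kappa$ and let $d\ge\sqrt n$ be polynomial in $T$. A bounded range leaves constant regret. A polynomial range gives regret of order $1/\log^2T$. The best rate, $\sqrt{\log d/T}$, is reached exactly when $\log W\gtrsim(T/\log d)^{1/4}$.

A large range lets the learner concentrate (2) on part of the stream, although every weight is fixed before the corresponding data are seen. The theorem shows that this reweighting cannot be avoided. We prove the lower bounds in this section and the upper bounds in Section 3.

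### 2.1 Limited Range

We use a rising sequence of offers that may end at any time, as in lower bounds for one-way trading and knapsack problems [7, 13]. To keep up with the offers, the learner must repeatedly double its denominator.

**Lemma 3.** *Let $W<\infty$ and $K=\lceil70L\rceil$. If $d\ge K$ and $T-n\ge2K(K+1)$, then $\mathcal R_d\gtrsim\min\{1/L,(\kappa-1)/L^2\}$.*

*Proof.* Let $m=\lfloor(T-n)/(K+1)\rfloor\ge2K$ and $m_0=\lfloor m/(2K)\rfloor\ge m/(4K)$. Stage $0$ consists of $m_0$ pairs $(0,I_d)$. For $1\le i\le K$, stage $i$ consists of $m$ pairs $(\frac iKe_ie_i^\top,e_ie_i^\top)$.

For $2\le i\le K$, stream $i$ runs stages $0,\dots,i$, then $n$ pairs $(\frac{i-1}KI_d,I_d)$, and then zero pairs. It satisfies Assumption 1. Testing (1) with $e_i$ gives
$$\lambda^*-\frac{i-1}K\ge\frac{m/K-m_0}{m_0+m+n}\ge\frac{m}{2K(2m+n)}.\tag{3}$$

Run the learner on all the stages, and let $N_i$ be its denominator after stage $i$. The norm constraint gives $N_0\ge m_0$ and $N_K\le W(m_0+Km)\le5K^2Wm_0$. By summation by parts, its numerator after stage $i$ is $(iN_i-\sum_{l<i}N_l)/K$. Its quotient can therefore exceed $(i-1)/K$ only if $N_i>\sum_{l<i}N_l\ge2N_{i-2}$. On the other hand,
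$$\sum_{i=2}^K\log_2\frac{N_i}{N_{i-2}}\le2\log_2(5K^2W)\le\frac{K-1}2,$$
where we used $K\ge70L$ and $8\log_2K\le0.71K$ for $K\ge70$.

Thus, for every outcome of the learner's randomness, at least half of the indices $i\in\{2,\dots,K\}$ have quotient at most $(i-1)/K$ after stage $i$. For these indices, $Q_T\le(i-1)/K$ on stream $i$. Hence some stream has expected regret at least half of the right side of (3). The claim follows from $m\ge(T-n)/(4K)$. ∎

### 2.2 Unlimited Range

The usual i.i.d. lower bound does not apply here, because a learner could keep raising its scale until it meets a lucky round. Our adversary ends the game as soon as such a gamble fails.

**Lemma 4.** *If $\kappa\ge2$, then $\mathcal R_d\gtrsim\min\{1,\sqrt{\log d/n}\}$ for every $W\in[1,\infty]$.*

*Proof.* Let $\zeta_{k,i}$, for $n<k\le2n$ and $i<d$, be independent fair signs, and let $S_i=\sum_k\zeta_{k,i}$. The standard binomial estimate gives $\mathbb P(S_i\ge x)\ge c_1e^{-c_2x^2/n}$ for $0\le x\le n$, with absolute constants $c_1,c_2>0$. So there is an absolute $c_0\in(0,1]$ such that, for $\alpha=\frac{c_0}6\min\{1,\sqrt{\log d/n}\}$, the event $\mathcal E=\{\max_iS_i\ge6\alpha n\}$ has probability at least $c_0$.

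The first $n$ pairs are $(0,e_de_d^\top)$. Let $Q_k$ be the learner's quotient after round $k$, and let $\tau$ be the first $k\in[n,2n]$ with $Q_k<-\alpha$, or $\infty$ if there is none. For $n<k\le2n$, take $B^{(k)}=I_d-e_de_d^\top$ and
$$A^{(k)}=\begin{cases}\sum_{i<d}(\zeta_{k,i}/2-\alpha)e_ie_i^\top,&k\le\tau,\\-B^{(k)},&k>\tau.\end{cases}$$
All later pairs are zero. Assumption 1 holds, and testing (1) with $e_d$ gives $\lambda^*\ge0$.

For $n<k\le\min\{\tau,2n\}$, condition on the past and on $X^{(k)}$. The denominator grows by a known amount $b$, and the numerator grows by $-\alpha b$ in expectation. Since $Q_{k-1}\ge-\alpha$, the stopped quotient is a supermartingale. As $Q_n\le0$, the variable $Q'=Q_{\min\{\tau,2n\}}$ has $\mathbb EQ'\le0$. Also $Q_T\le Q'$.

Let $R$ be the expected regret. From $\lambda^*\ge0$ we get $\mathbb E(-Q')_+\le R$. Hence $\mathbb E(Q')_+\le R$ and $\mathbb P(\tau<\infty)\le R/\alpha$. On $\mathcal E\cap\{\tau=\infty\}$ we have $\lambda^*\ge2\alpha$. Therefore $R\ge2\alpha(c_0-R/\alpha)-R$, which gives $R\ge c_0\alpha/2$. ∎

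## 3 A Primal Dual Algorithm without Matrix Inversion

As in [15], we work with the Lagrangian matrices $A^{(k)}-yB^{(k)}$. Our dual variable $y$ is essentially the quotient realized so far, as in Dinkelbach's method [6].

Start with $y_0=-1$ and $M_0=T$. In round $k$, choose a *stake* $F^{(k)}\succeq0$ and a matrix $D^{(k)}\succeq0$ of trace one, and set
$$\begin{aligned}&\text{Primal:}&&X^{(k)}X^{(k)\top}=D^{(k)}+M_{k-1}F^{(k)},\\ &\text{Dual:}&&y_k=y_{k-1}+\frac{\langle F^{(k)},A^{(k)}-y_{k-1}B^{(k)}\rangle}{1+\langle F^{(k)},B^{(k)}\rangle},\qquad M_k=M_{k-1}\big(1+\langle F^{(k)},B^{(k)}\rangle\big).\end{aligned}\tag{4}$$
By induction,
$$M_k(1+y_k)=\sum_{i\le k}M_{i-1}\langle F^{(i)},B^{(i)}+A^{(i)}\rangle,\qquad M_k(1-y_k)=2T+\sum_{i\le k}M_{i-1}\langle F^{(i)},B^{(i)}-A^{(i)}\rangle,$$
so $y_k\in[-1,1)$. In (2), the denominator is at most $M_T$, and the numerator plus the denominator is at least $M_T(1+y_T)$. Consequently
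$$Q_T\ge y_T.\tag{5}$$

The task is now to push $y_k$ up while never letting it fall far. We stake only a fraction of its distance to a floor that trails the running maximum. This is the drawdown rule of Grossman and Zhou [11], and betting schemes are also familiar in online learning [18]. The right fraction depends on the unknown distance to $\lambda^*$, so we combine several fractions, as in [20], using fixed-share mixing [12]. Restarts follow a dyadic covering as in [5]. Here the covering is placed on the values of the dual variable instead of on time.

### 3.1 The Algorithm

Fix $\epsilon=2^{-J-2}$ with an integer $J\ge1$, and parameters $\theta_0,\dots,\theta_J\in(0,1]$. For $0\le j\le J$, put
$$h_j=2^j\epsilon,\qquad\gamma_j=\theta_jh_j/28,\qquad\pi_j=2^{-j-2}.$$
We add an idle index $\circ$ with $\gamma_\circ=0$ and $\pi_\circ=1-\sum_{j=0}^J\pi_j>1/2$. The algorithm keeps a probability vector $p$ on all these indices, initially $p=\pi$.

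Let $\bar y_k=\max_{i\le k}y_i$ and $c_k=y_k-\bar y_k+\epsilon$. Partition $[-1,1)$ into half-open *$j$-cells* of length $h_j$. A *$j$-phase* is a maximal run of rounds $k$ for which $\bar y_{k-1}$ stays in one $j$-cell. Time $k$ is a *crossing* if $k=0$, or if $\bar y_k$ and $\bar y_{k-1}$ lie in different $0$-cells. There are at most $2/\epsilon$ crossings, and $c_k=\epsilon$ at each of them.

Round $k$ has three steps.

1. For each $j$, let $\ell_j$ be the right endpoint of the $j$-cell containing $\bar y_{k-1}$. Form the trace-one matrix
$$P_j\propto\exp\Big(\frac{h_j}9\sum_i\big(A^{(i)}-(\ell_j+3h_j)B^{(i)}\big)\Big),$$
where $i$ runs over the earlier rounds of the current $j$-phase.

2. Apply (4) with $F^{(k)}=c_{k-1}H$, where $H=\sum_{j=0}^JH_j$.
   - *Matrix version:* take $H_j=p_j\gamma_jP_j$ and $D^{(k)}=I_d/d$.
   - *Vector version:* draw an index $j$ from $p$. Draw $z$ from an orthonormal eigenbasis of $P_j$, with the eigenvalues as probabilities; if $j=\circ$, let $z$ be any unit vector. Take $H_j=\gamma_jzz^\top$, set the other $H_i$ to zero, and take $D^{(k)}=zz^\top$. Then $X^{(k)}$ is a multiple of $z$.

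3. Put $v_j=\gamma_j\langle P_j,A^{(k)}-(\ell_j+h_j)B^{(k)}\rangle$, $v_\circ=0$ and $v=\sum_jp_jv_j$. Update $p_j\leftarrow p_j(1+v_j)/(1+v)$ for every index, including $\circ$. If $k$ is a crossing, then also set $p\leftarrow(p+\pi)/2$.

The algorithm stores $J+1$ matrices and uses only sums, inner products and spectral operations on its own matrices. It never inverts or whitens an estimate of $B$.

### 3.2 Regret Analysis

**Theorem 5.** *Suppose Assumption 1 holds and $W\ge\kappa^2$. There is a deterministic learner with $r=d$ and range $W$ such that, on every stream,*
$$\lambda^*-Q_T\lesssim\min\Big\{\frac1L,\frac\kappa{L^2}\Big\}+\sqrt{\frac{\log(dn)}n}.$$
*There is a randomized learner with $r=1$ and range $W$ whose expected regret against every adversary obeys the same bound, with $\kappa\log(eL)/L^2$ in place of $\kappa/L^2$. Unless the bound is trivial, these learners are the two versions of the algorithm above.*

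The proof has three parts. We show that (1) gains of the mixture force $\bar y$ to rise, (2) the final dual variable is nearly dual feasible, and (3) the scale grows slowly.

**Growth of the Dual Variable:** In round $k$, write
$$\beta_j=\langle H_j,B^{(k)}\rangle,\qquad\beta=\sum_j\beta_j,\qquad g=\sum_jh_j\beta_j.$$
We add a superscript $(k)$ when summing over rounds. Let $\xi=0$ for the matrix version and $\xi=\log(2/\epsilon^2)$ for the vector version. Since $\epsilon\le1/8$, we have $\epsilon\xi\le1$.

**Lemma 6.** *We always have $0<c_k\le\epsilon$ and $|y_k-y_{k-1}|\le\epsilon$. Moreover, for all crossings $\tau$ and all $m\ge\tau$,*
$$\sum_{k=\tau+1}^m\Big(\log(1+v^{(k)})+\frac{g^{(k)}}2\Big)\le\frac{\bar y_m-\bar y_\tau}\epsilon+\xi.\tag{6}$$
*This holds surely for the matrix version, and with probability at least $1-\epsilon$ for the vector version.*

*Proof.* Let $s=\langle H,A^{(k)}-y_{k-1}B^{(k)}\rangle$ and $\rho=s/(1+c_{k-1}\beta)$. Then $|\rho|\le|s|\le2\beta\le1/56$, and
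$$y_k-y_{k-1}=c_{k-1}\rho,\qquad c_k=\min\{\epsilon,\ c_{k-1}(1+\rho)\}.$$
The first claims follow by induction.

The potential $\bar y_k/\epsilon+\log c_k$ increases by at least $\log(1+\rho)$ in round $k$. Indeed, let $x=c_{k-1}(1+\rho)/\epsilon$. If $x\le1$, equality holds. Otherwise the increase is $x-1+\log(\epsilon/c_{k-1})$, and $x-1\ge\log x$. Since $c_\tau=\epsilon\ge c_m$, we obtain
$$\sum_{k=\tau+1}^m\log(1+\rho^{(k)})\le(\bar y_m-\bar y_\tau)/\epsilon.\tag{7}$$

Next let $\hat v=\sum_j\langle H_j,A^{(k)}-(\ell_j+h_j)B^{(k)}\rangle$, so that $|\hat v|\le3\beta$. Since $y_{k-1}<\ell_j$, we have $s\ge\hat v+g$. In both versions $\beta^2\le\sum_j\gamma_j\beta_j\le g/28$; in the matrix version this uses Jensen's inequality. Also $|\rho-s|\le2\epsilon\beta^2$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
$$\log(1+\rho)\ge s-5\beta^2\ge\hat v+\hat v^2+g/2\ge-\log(1-\hat v)+g/2.$$
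Hence
$$Z_k:=\frac{(1+v)e^{g/2}}{1+\rho}\le(1+v)(1-\hat v).$$

In the matrix version $\hat v=v$, so $Z_k\le1$, and (7) gives (6).

In the vector version, $\hat v$ has mean $v$ given the past and the $k$-th pair. The product of the $Z_k$ after any crossing is therefore a nonnegative supermartingale starting from one. By Ville's inequality, such a process ever reaches $e^\xi$ with probability at most $e^{-\xi}=\epsilon^2/2$. The crossings are stopping times, so a union bound over them and (7) give (6). ∎

**Dual Feasibility:** The condition $\sum_kA^{(k)}\preceq y\sum_kB^{(k)}$ certifies that $\lambda^*\le y$. We prove an approximate version for $y=y_T$.

**Lemma 7.** *If (6) holds, then*
$$\sum_{k\le T}A^{(k)}\preceq(y_T+5\epsilon)\sum_{k\le T}B^{(k)}+\Gamma I_d,\qquad\Gamma=\frac{144\log d}\epsilon+\frac{1120}\epsilon\sum_{j=0}^J\frac{1+2^{-j}\xi}{\theta_j}.$$

*Proof.* Consider a $j$-phase with rounds $\tau+1,\dots,m$ and endpoint $\ell$. Until (9), all sums run over these rounds.

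Time $\tau$ is a crossing, so the phase starts with $p_j\ge2^{-j-3}$. At most $2^j-1$ further crossings occur before time $m$, and each at worst halves $p_j$. Since $p_j\le1$ after the multiplicative update in round $m$,
$$\sum\log(1+v_j^{(k)})\le\sum\log(1+v^{(k)})+(2^j+j+2)\log2\le5\cdot2^j+\xi.$$
The last step uses (6) and $\bar y_m-\bar y_\tau\le h_j+\epsilon$. Moreover $v_j^2\le9\gamma_j^2\langle P_j,B^{(k)}\rangle\le\gamma_jh_j\langle P_j,B^{(k)}\rangle$. Therefore
$$\sum\langle P_j^{(k)},A^{(k)}-(\ell+2h_j)B^{(k)}\rangle\le(5\cdot2^j+\xi)/\gamma_j.\tag{8}$$

We now use the matrix multiplicative weights argument [19]. Let $\eta=h_j/9$ and $G=A^{(k)}-(\ell+3h_j)B^{(k)}$. Since $-3B^{(k)}\preceq G\preceq3B^{(k)}$, we can write $G=(B^{(k)})^{1/2}K(B^{(k)})^{1/2}$ with $K$ symmetric and $\|K\|_2\le3$. Thus $G^2\preceq9B^{(k)}$, and
$$e^{\eta G}\preceq I_d+\eta G+\eta^2G^2\preceq I_d+\eta(G+h_jB^{(k)}).$$
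The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$. It shows that $\log\operatorname{tr}\exp(\eta\sum G)$ grows by at most $\eta\langle P_j,G+h_jB^{(k)}\rangle$ per round. This quantity starts at $\log d$, so (8) yields
$$\sum\big(A^{(k)}-(\ell+3h_j)B^{(k)}\big)\preceq\Gamma_jI_d,\qquad\Gamma_j=\frac{9\log d}{h_j}+\frac{5\cdot2^j+\xi}{\gamma_j}.\tag{9}$$

It remains to cover the stream with few phases. Let $\lambda=\bar y_T+4\epsilon$. Call a $j$-cell *low* if its right endpoint satisfies $\ell+3h_j\le\lambda$. Every $0$-cell visited by $\bar y$ is low. So the phases of the maximal low cells partition the rounds.

There are only eight $J$-cells. For $j<J$, the parent of a maximal low $j$-cell is not low. This forces $\ell\in(\lambda-7h_j,\lambda-3h_j]$, which leaves at most four such cells. Summing (9) over the maximal low cells, and using $B^{(k)}\succeq0$, gives
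$$\sum_{k\le T}(A^{(k)}-\lambda B^{(k)})\preceq8\sum_j\Gamma_jI_d\preceq\Gamma I_d.$$
Finally, $c_T>0$ implies $\lambda\le y_T+5\epsilon$. ∎

**Growth of the Scale:** We bound the stakes of the small indices directly, and charge those of the large indices to the rise of $\bar y$.

**Lemma 8.** *If (6) holds, then for every $0\le i\le J$ and every $k\le T$,*
$$\|X^{(k)}\|_{\rm F}^2\le1+\epsilon T\max_j\gamma_j\cdot\exp\Big(\frac{10}{h_i}+\epsilon T\max_{j<i}\gamma_j\Big),$$
*where the last maximum is zero if $i=0$.*

*Proof.* The weight $p_\circ$ starts above $1/2$ and never exceeds one. It is divided by $1+v$ in each round, and is at worst halved at each of at most $2/\epsilon-1$ later crossings. Hence $-\sum_{k\le T}\log(1+v^{(k)})\le2/\epsilon$. Applying (6) with $\tau=0$ gives $\epsilon\sum_kg^{(k)}\le8+2\epsilon\xi\le10$.

In each round, $\beta\le g/h_i+\max_{j<i}\gamma_j$. Therefore
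$$\log\frac{M_T}T\le\epsilon\sum_k\beta^{(k)}\le\frac{10}{h_i}+\epsilon T\max_{j<i}\gamma_j.$$
The claim follows from $\|X^{(k)}\|_{\rm F}^2\le1+\epsilon M_T\max_j\gamma_j$. ∎

*Proof of Theorem 5.* We may assume $W<\infty$, since a sufficiently large finite range also serves for $W=\infty$. Let $h$ be the smallest power of two that is at least $32/L$. If $h>1/8$, then $L<256$, and the claim holds for any learner because the regret is at most two.

Otherwise, let $\omega=1$ for the matrix version and $\omega=6\log(1/h)$ for the vector version. Let $\epsilon$ be the smallest power of two with
$$\epsilon\ge\max\Big\{\min\{h,\ \omega\kappa h^2\},\ \sqrt{\log(dn)/n}\Big\}.$$
It suffices to prove regret $O(\epsilon)$, so we may assume $\epsilon\le1/8$. Since $\epsilon\ge h^2$, we have $1+\xi\le\omega$. Take $i=0$ if $\epsilon\ge h$, and otherwise take $i$ with $h_i=h$. Set
$$\theta_j=\min\Big\{1,\ \frac{(1+\xi)2^{|j-i|/2}}{n\epsilon^2}\Big\}.$$

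Suppose (6) holds. Since $\sum_j2^{-|j-i|/2}\le6$,
$$\sum_j\frac{1+2^{-j}\xi}{\theta_j}\le J+1+2\xi+6n\epsilon^2\lesssim n\epsilon^2.$$
Thus $\Gamma\lesssim n\epsilon$. Lemma 7, Assumption 1(b) and (5) give $\lambda^*-Q_T\le5\epsilon+\Gamma/n\lesssim\epsilon$.

For the range, note that $\epsilon T\gamma_j\le\omega\kappa2^{|j-i|/2}h_j/(28\epsilon)$. If $i>0$, then $\epsilon\ge\omega\kappa h^2$, so this is at most $1/h$ for $j<i$. For every $j$, it is at most
$$\frac{\omega\kappa\epsilon^{-3/2}}{224}\le\frac{6\kappa h^{-4}}{224}\le\frac\kappa2e^{4/h}.$$
Since $h_i\ge h$, Lemma 8 gives
$$\|X^{(k)}\|_{\rm F}^2\le\kappa e^{15/h}\le\sqrt W\,e^{15L/32}\le W.$$

In the vector version, we shrink any iterate whose squared norm would exceed $W$, leaving the internal updates unchanged. This can occur only when (6) fails. That event adds at most $2\epsilon$ to the expected regret. ∎

*Proof of Theorem 2.* Since $d\ge\sqrt n$, we have $\log(dn)\le3\log d$, and Theorem 5 gives the upper bounds. Lemma 4 gives the lower bound $\min\{1,\sqrt{\log d/n}\}$. If $\lceil70L\rceil>\sqrt n/2$, this already dominates $1/L$ up to a constant. Otherwise the hypotheses of Lemma 3 hold, and $\kappa-1\ge\kappa/2$ gives the remaining term. ∎

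### 3.3 Stochastic Streams

One may worry that the algorithm raises $y_k$ by exploiting noise. The next result shows that $y_k$ stays below the population eigenvalue, up to $O(\epsilon)$, at all times. The argument follows confidence sequences based on betting [22].

**Proposition 9.** *Suppose Assumption 1(a) holds. Suppose also that, for some $\mu\in[-1,1]$, the conditional mean of $A^{(k)}-\mu B^{(k)}$ given the past and the learner's current draw is negative semidefinite. Then both versions satisfy, for every $x\ge0$,*
$$\mathbb P\big(\bar y_T\ge\mu+(3+2x)\epsilon\big)\le e^{-x}.$$

*Proof.* Let $\tau$ be the first time with $\bar y_\tau\ge\mu+2\epsilon$. Then $\bar y_\tau<\mu+3\epsilon$, and $y_k\ge\mu+\epsilon$ for all $k\ge\tau$. In the notation of Lemma 6,
$$\rho\le s+\epsilon\beta=\langle H,A^{(k)}-(y_{k-1}-\epsilon)B^{(k)}\rangle.$$
So $\rho$ has nonpositive conditional mean after $\tau$.

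Let $U_k=c_k\exp(\bar y_k/(2\epsilon))$. Since $e^{(t-1)/2}\le t$ on $[1,2]$, we have $U_k\le(1+\rho)U_{k-1}$. Thus $U_k$ is a nonnegative supermartingale after $\tau$. When $y_k$ first reaches $\mu+(3+2x)\epsilon$, we have $c_k=\epsilon$ and $U_k\ge e^xU_\tau$. Ville's inequality completes the proof. ∎

## 4 Low Dimensions

Theorem 2 needs some condition on the dimension. For fixed $d$, a polynomial range already gives a nearly optimal rate. The learner in this section does use matrix inversion.

**Proposition 10.** *If $W\ge(1+T)^{d+1}$, then $\mathcal R_d\lesssim\log(dT)\sqrt{d/n}$.*

*Proof.* We may assume $\alpha:=\sqrt{n/d}\ge1$. Put $n_0=23\alpha$, $\mathbf A_0=-n_0I_d$ and $\mathbf B_0=n_0I_d$. In round $k$, let
$$R=\mathbf B_{k-1}^{-1/2},\qquad S=R\mathbf A_{k-1}R,\qquad P=e^{\alpha S}/\operatorname{tr}e^{\alpha S},$$
and apply (4) with $F^{(k)}=RPR$ and $D^{(k)}=I_d/d$. Then, with $b=RB^{(k)}R$ and $\nu=\|b\|_2\le1/n_0$, update
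$$\mathbf A_k=\mathbf A_{k-1}+A^{(k)}-n_0\nu B^{(k)},\qquad\mathbf B_k=\mathbf B_{k-1}+B^{(k)}.$$
This keeps $\|S\|_2\le2$. Let $q=\langle P,b\rangle\le\nu$. We have
$$\prod_k(1+\nu^{(k)})\le\det(\mathbf B_T/n_0)\le(1+T)^d.$$
Hence $\|X^{(k)}\|_{\rm F}^2\le1+M_T\le W$ and $\sum_k\nu^{(k)}\le2d\log(1+T)$.

Let $\Psi_k=\alpha^{-1}\log\operatorname{tr}\exp(\alpha\mathbf B_k^{-1/2}\mathbf A_k\mathbf B_k^{-1/2})$. Write $a=R(\mathbf A_k-\mathbf A_{k-1})R=b^{1/2}Kb^{1/2}$ with $\|K\|_2\le2$. Put $N=(I_d+b)^{-1/2}$ and $V=I_d-N$, so that $0\preceq V\preceq b/2$ and $0\preceq b-2V\preceq\nu b$. The new generalized eigenvalues are the eigenvalues of $N(S+a)N=S+E$, where
$$E=-VS-NSV+NaN,\qquad\|E\|_2\le4\nu\le1/\alpha.$$
Since $P$ commutes with $S$, the three terms of $EP^{1/2}$ have Frobenius norms at most $\sqrt{\nu q}$, $\sqrt{\nu q}$ and $2\sqrt{\nu q}$. So $\langle P,E^2\rangle\le16\nu q$. Also,
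$$\langle P,E\rangle-\langle P,a\rangle+\langle PS,b\rangle=\langle PS,b-2V\rangle+\langle P,VSV\rangle+\langle P,NaN-a\rangle\le5\nu q.$$
The Golden–Thompson inequality now gives
$$\Psi_k-\Psi_{k-1}\le\langle P,E\rangle+\alpha\langle P,E^2\rangle\le\langle F^{(k)},A^{(k)}\rangle-\langle PS,b\rangle-2\nu q.$$

Let $\delta=\log(dT)/\alpha$. Applying $xe^{-\alpha x}\le1/\alpha$ to each eigenvalue shows that $(\Psi_{k-1}-\delta)P-PS\preceq I_d/(\alpha dT)$. By (4), $y_k-y_{k-1}\ge\langle F^{(k)},A^{(k)}\rangle-y_{k-1}q-2\nu q$. So $\Delta_k=\Psi_k-\delta-y_k$ satisfies
$$\Delta_0\le0,\qquad\Delta_k\le(1-q)\Delta_{k-1}+\frac1{\alpha T}.$$
It follows that $\Psi_T\le y_T+(1+\log(dT))/\alpha$. Testing with a maximizer of (1) gives $\Psi_T\ge\lambda^*-n_0(2+\sum_k\nu^{(k)})/n$. Together with (5) and the choice of $\alpha$, this proves the claim. ∎

Several questions remain. We have not determined the exact order of the regret for all $d<\sqrt n$ or $W<\kappa^2$, or whether vector iterates need the extra factor $\log(eL)$. Lemma 4 uses an adaptive adversary, and the optimal rate of randomized learners against oblivious ones is open. Finally, our algorithm uses $O(d^2\log n)$ memory, whereas the stochastic method of [15] stores only its iterate.

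## References

[1] Z. Allen-Zhu and Y. Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In *International Conference on Machine Learning*, 2017.

[2] R. Arora, T. V. Marinov, P. Mianjy, and N. Srebro. Stochastic approximation for canonical correlation analysis. In *Advances in Neural Information Processing Systems*, 2017.

[3] K. Bhatia, A. Pacchiano, N. Flammarion, P. L. Bartlett, and M. I. Jordan. Gen-Oja: A two-time-scale approach for streaming CCA. *arXiv preprint arXiv:1811.08393*, 2018.

[4] Z. Chen, X. Li, L. F. Yang, J. Haupt, and T. Zhao. On landscape of Lagrangian functions and stochastic search for constrained nonconvex optimization. *arXiv preprint arXiv:1806.05151*, 2018.

[5] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *International Conference on Machine Learning*, 2015.

[6] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

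[7] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

[8] E. Even-Dar, M. Kearns, and J. Wortman. Risk-sensitive online learning. In *Algorithmic Learning Theory*, 2006.

[9] C. Gao, D. Garber, N. Srebro, J. Wang, and W. Wang. Stochastic canonical correlation analysis. *Journal of Machine Learning Research*, 20, 2019.

[10] D. Garber, E. Hazan, and T. Ma. Online learning of eigenvectors. In *International Conference on Machine Learning*, 2015.

[11] S. J. Grossman and Z. Zhou. Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 3(3):241–276, 1993.

[12] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[13] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. In *IEEE Symposium on Foundations of Computer Science*, 2019.

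[14] C. J. Li and M. I. Jordan. Nonconvex stochastic scaled-gradient descent and generalized eigenvector problems. *arXiv preprint arXiv:2112.14738*, 2021.

[15] X. Li, Z. Chen, L. Yang, J. Haupt, and T. Zhao. Online generalized eigenvalue decomposition: Primal dual geometry and inverse-free stochastic optimization. In *10th NIPS Workshop on Optimization for Machine Learning*, 2017.

[16] S. Mannor and N. Shimkin. Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior*, 63(1):227–258, 2008.

[17] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *Journal of Machine Learning Research*, 10:569–590, 2009.

[18] F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *Advances in Neural Information Processing Systems*, 2016.

[19] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

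[20] T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *Advances in Neural Information Processing Systems*, 2016.

[21] M. K. Warmuth and D. Kuzmin. Online variance minimization. In *Conference on Learning Theory*, 2006.

[22] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

[23] Nearly optimal online PCA with linear memory. *arXiv preprint arXiv:2612.21107*, 2026.
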